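\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\op}{\mathrm{op}}

\title{\bf A Depth Hierarchy for Synthetic Controls and\\ Model Averaging with Estimated Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A synthetic control estimates weights once, model averaging does so twice, and stacking may continue for $L$ layers. We determine the exponent of the best counterfactual risk at each depth in a factor model with $T$ pretreatment periods. Each layer is fitted on its own time window by minimizing an unpenalized convex function of the residuals. Suppose the treated series has a smooth density, the control errors are sub-Gaussian, and the factors and loadings are suitably bounded. For fixed $L$, every polynomial-size network of simplex-weighted averages then has risk at least of order $(T\log T)^{-1+2^{-L}}$, whatever its losses and wiring. Conversely, with serially independent errors, non-degenerate factors, overlapping loadings and enough controls, a tree of rank-based averages has risk $O(T^{-1+2^{-L}})$. This needs no moments of the treated unit's error. About $\log_2\log T$ layers are therefore necessary and sufficient for the minimax rate $1/T$. For rank regressions on disjoint groups of $O(T)$ Gaussian controls, with group sizes $o(T)$, validated weights have best exponent $3/4$, whereas equal weights can reach $1/T$. The lower bounds come from a dilation inequality that holds for every convex loss.
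\end{abstract}

\section{Introduction}

We study the counterfactual of a single treated unit when a large pool of controls is observed over $T$ pretreatment periods. In a factor model, a good combination of controls must reproduce the loadings of the treated unit. It must also spread its weight widely, so that the idiosyncratic errors average out. This paper asks how much spreading is possible when the weights are estimated.

The synthetic control method (Abadie and Gardeazabal, 2003) fits one vector of simplex weights. Ferman (2021) gave conditions under which these weights become diluted as the panel grows. They are nevertheless sparse, and the geometric bound on the number of non-zero weights is $T+1$ (see Abadie and L'Hour, 2021). Hirshberg (2021) and Liao et al.\ (2025) analyze regularized versions.

Model averaging adds a second round of estimation. Lv and Li (2026) divide the controls into disjoint groups, in the manner of Ando and Li (2014). They run a Wilcoxon rank regression in each group and combine the fits with simplex weights validated on the second half of the sample. Their optimality theorem takes the groups as given and uses a risk that includes the irreducible noise. It therefore leaves open whether the second round improves the rate, how large the groups should be, and whether a third round would help.

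Related theory bounds the worst-case regret against the best combination of a given list (Tsybakov, 2003; Peng, 2026), or studies the oracle gain from non-nested lists (Cui and Yang, 2026). Empirically, estimated weights often lose to equal weights (Smith and Wallis, 2009; Claeskens et al., 2016), yet a further layer of estimated weights often helps (Bosch et al., 2025). We know of no earlier rate expressed in the number of layers.

We show that, when each layer has its own window and no penalty is used, the rates for one, two, three, \dots\ layers are
\[
T^{-1/2},\qquad T^{-3/4},\qquad T^{-7/8},\qquad\dots
\]
up to a logarithmic factor. There are three parts.

First, Theorem \ref{th:lower} gives the lower bound for every convex loss and every polynomial-size network of simplex weights. It holds in each model that satisfies a smoothness condition on the treated series and size conditions on the controls. No stationarity or serial independence is required. The same method shows that a synthetic control built from $N$ bounded controls has $O_p(\sqrt{T\log N}+\log N)$ non-zero weights.

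Second, Theorem \ref{th:upper} attains each exponent with a tree of rank-based averages, under independence, moment and overlap conditions. Its constant does not depend on the depth, so $\lceil\log_2\log_2T\rceil$ layers give the minimax rate $1/T$ without a logarithmic loss.

Third, Theorem \ref{th:two} treats a hold-out version of the estimator of Lv and Li with Gaussian controls. Its best exponent is $3/4$, reached by $T^{1/4}$ groups of size $T^{1/2}$. Equal weights on $T^{1/2}$ such groups are better by a power of $T$. All proofs are in the Supplementary Material.

\section{Methodology}
\subsection{Notation and model set-up}

Unit $0$ is treated after period $T$, and units $1,\dots,N$ are never treated. The untreated outcomes are
\[
Y_t=b_0^\top f_t+\epsilon_t,\qquad X_t=Bf_t+u_t,
\]
where $f_t\in\R^K$ and $B$ has rows $b_1^\top,\dots,b_N^\top$. Stacking the pretreatment periods gives $y\in\R^T$ and $X=FB^\top+U$. We write $\|\cdot\|$ for the Euclidean norm and $c,C$ for positive constants that may change from line to line.

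A vector $\beta\in\R^N$ defines the counterfactual $\beta^\top X_t$. Its risk is
\begin{equation}\label{eq:risk}
\cE(\beta)=\|B^\top\beta-b_0\|^2+\|\beta\|^2 .
\end{equation}
To interpret \eqref{eq:risk}, let $\hat\Delta(\beta)$ be the resulting estimate of the average treatment effect (ATE) over $T_2$ post-treatment periods. Let $\hat\Delta^*$ be the infeasible estimate that uses $b_0^\top f_t$ instead. Suppose the post-treatment average of $(f_t,u_t)$ is centered and independent of the earlier data, with covariance eigenvalues of order $1/T_2$. Given the earlier data, $T_2\E\{\hat\Delta(\beta)-\hat\Delta^*\}^2$ is then of the same order as $\cE(\beta)$.

\subsection{Averaging networks}

Fix disjoint intervals $\cI_1,\dots,\cI_L$ of pretreatment periods, in chronological order. A subscript $\ell$ on $y,X,F,U$ selects the rows in $\cI_\ell$. Layer $0$ consists of the controls, represented by the unit vectors of $\R^N$. A \emph{node} in layer $\ell$ takes inputs $\beta_1,\dots,\beta_S$ from lower layers and returns
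\begin{equation}\label{eq:node}
\hat\beta=\sum_{s=1}^S\hat w_s\beta_s,\qquad
\hat w\in\arg\min_{w\in\mathcal W}\ \cL\Big(y_\ell-\sum_{s=1}^S w_sX_\ell\beta_s\Big).
\end{equation}
Here $\mathcal W$ is the simplex, the non-negative orthant or $\R^S$. The loss $\cL$ is any finite convex function for which the minimum is always attained. Ties are broken by the smallest residual sum of squares, and then by the smallest number of non-zero weights.

The inputs, the set $\mathcal W$ and the loss may differ between nodes. They may depend on all the controls and on the treated outcomes observed before $\cI_\ell$. Examples of losses are least squares, quantile loss and the Wilcoxon rank loss
\begin{equation}\label{eq:rank}
\cL(r)=\frac1{n(n-1)}\sum_{t\ne t'}|r_t-r_{t'}|,\qquad r\in\R^n,
\end{equation}
with or without Mallows-type leverage weights. The number of controls plus the number of nodes is at most $M$.

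A network is \emph{convex} if every $\mathcal W$ is a simplex. It is \emph{cancellation-free} if $\hat w_s\hat w_{s'}\beta_s^\top\beta_{s'}\ge0$ for all inputs $s,s'$ of every node. This holds if all weights are non-negative. It also holds if the inputs of each node have disjoint supports. A synthetic control is a convex network of depth one. An average of regressions on disjoint groups is a cancellation-free network of depth two.

\subsection{The rank tree}\label{sec:tree}

Our upper bound uses the following convex network. The windows double in length:
\[
\cI_1=\{t:1\le t\le2^{1-L}T\},\qquad \cI_\ell=\{t:2^{\ell-L-1}T<t\le2^{\ell-L}T\}\quad(\ell\ge2).
\]
For a constant $a\ge1$, put $m_\ell=\lceil aT^{2^{-\ell}}\rceil$. A node in layer $\ell$ has $2m_\ell$ inputs: $m_\ell$ children from layer $\ell-1$, and $m_\ell$ fresh controls. It minimizes \eqref{eq:rank} over the simplex. No control or node is used twice, and layer $L$ has a single node, the root.

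The number $N_\ell$ of controls below a node satisfies $N_0=1$ and $N_\ell=m_\ell(N_{\ell-1}+1)$. Hence $N_L\le(4a)^LT^{1-2^{-L}}$.

\section{Theoretical results}
\subsection{Lower bounds for every convex loss}

We impose the following conditions, in which $C_0\ge1$.
\begin{enumerate}
\item[(C1)] Given $(F,B,U)$, the vector $y$ has a positive, twice continuously differentiable density $p$ with $\nabla^2\log p\succeq-\kappa I$.
\item[(C2)] $\E\exp\{\mathrm{tr}(Q^\top U)\}\le\exp(C_0\|Q\|_F^2)$ for every matrix $Q$. Also $\max_j\|b_j\|\le C_0$, $\|F\|_{\op}\le T^{C_0}$ and $M\le T^{C_0}$.
\end{enumerate}
Condition (C1) holds for independent normal, contaminated normal, Student or Cauchy errors. It also holds for any process to which independent $N(0,1/\kappa)$ noise has been added. Condition (C2) allows trending factors, and weak dependence of the control errors over time and across units. It is used only to turn the next two finite-sample results into rates. In those two results $(F,B,U)$ is held fixed.

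\begin{proposition}\label{pr:sparse}
Assume (C1), and suppose the columns of $X_1$ lie in a ball of radius $D$. Consider a simplex node in layer one and let $x>0$. With probability at least $1-(N+1)e^{-x}$, the node has at most $1+2x+5D\sqrt{\kappa x}$ non-zero weights.
\end{proposition}

\begin{thm}\label{th:lower}
Assume (C1). Let $\alpha\in(0,1)$, and let $\Lambda>0$ satisfy $\Lambda\ge\max_{j\ge1}\|b_j\|$. Put $R=\max(1,\sqrt\kappa\,\Lambda\|F\|_{\op})$. Let $x$ and $\Gamma>0$ satisfy
\[
x\ge\log\{4M^2(3R)^K/\alpha\},\qquad (81\Gamma x)^{2^{-L}}\ge30x,
\]
and define $\nu_\ell^2=(81\Gamma x)^{-1+2^{-\ell}}$.
\begin{enumerate}
\item[(a)] Suppose the network is convex and $\kappa\|U\beta\|^2\le\Gamma\|\beta\|^2+x$ for all $\beta$ in the simplex. With probability at least $1-\alpha$, every node in every layer $\ell$ satisfies
\[
\cE(\hat\beta)\ge\|\hat\beta\|^2\ge\nu_\ell^2 .
\]
\item[(b)] Suppose the network is cancellation-free and $\kappa\|U\|_{\op}^2\le\Gamma$. With probability at least $1-\alpha$, either some node has $\|B^\top\hat\beta\|>\Lambda$, or every node in every layer $\ell$ satisfies
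\[
\cE(\hat\beta)\ge\nu_\ell^2\,\|b_0\|^2/(1+\Lambda^2).
\]
\end{enumerate}
\end{thm}

\begin{corollary}\label{co:lower}
Assume (C1) and (C2) with $K,\kappa,C_0$ fixed, and consider any sequence of convex networks as $T\to\infty$.
\begin{enumerate}
\item[(a)] If $L$ is fixed, then with probability tending to one all nodes have $\cE(\hat\beta)\ge c(T\log T)^{-1+2^{-L}}$.
\item[(b)] Fix $\omega\ge0$. If some node has $\cE(\hat\beta)\le(\log T)^\omega/T$ with probability bounded away from zero, then $L\ge\log_2\log T-\log_2\log\log T-O(1)$.
\end{enumerate}
\end{corollary}

\begin{remark}
For simplex weights, $1/\|\hat\beta\|^2$ is the effective number of controls. At fixed depth $L$ it is thus at most of order $(T\log T)^{1-2^{-L}}$, even when the pool is far larger. The bounds hold for all nodes at once. They therefore survive any data-driven choice among polynomially many architectures, such as a cross-validated group size.
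\end{remark}

\subsection{Attainment by rank-based averaging}

For the rank tree we use the following conditions.
\begin{enumerate}
\item[(C3)] The $\epsilon_t$ are i.i.d., with density at most $C_0$ and $\Pr(|\epsilon_t|\le C_0)\ge1/C_0$. The $u_t$ are centered, independent over $t$, and independent of the $\epsilon_t$. For unit vectors $\beta$, $\E(\beta^\top u_t)^2\ge1/C_0$ and $\E(\beta^\top u_t)^4\le C_0$.
\item[(C4)] The factors are non-random. For each window and unit vector $\gamma$, the average of $\{\gamma^\top(f_t-f_{t'})\}^2$ over pairs $t\ne t'$ in the window is at least $1/C_0$. The average fourth power is at most $C_0$.
\item[(C5)] The loadings $b_1,\dots,b_N$ are i.i.d.\ and independent of the errors, and $\|b_j\|\le C_0$ for $j\ge0$. The differences $b_j-b_0$ lie in a fixed subspace $\mathcal V$, and $\Pr\{\gamma^\top(b_j-b_0)\ge1/C_0\}\ge1/C_0$ for every unit vector $\gamma\in\mathcal V$.
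\end{enumerate}
Condition (C3) asks for neither moments nor symmetry of $\epsilon_t$. Condition (C4) restricts only sample moments, so it can be applied conditionally to serially dependent factors. Condition (C5) is a quantitative convex hull condition. The case $\mathcal V=\{0\}$ is the parallel trends model.

\begin{thm}\label{th:upper}
Assume (C3)--(C5). There are constants $a_0$ and $C$, depending only on $K$ and $C_0$, with the following property. Let $T\ge16$, $1\le L\le\lceil\log_2\log_2T\rceil$, $a\ge a_0$ and $N\ge(4a)^LT^{1-2^{-L}}$. Then the root of the rank tree satisfies
\[
\E\,\cE(\hat\beta)\le Ca\,T^{-1+2^{-L}}.
\]
For $L=\lceil\log_2\log_2T\rceil$, the right side is at most $2Ca/T$.
\end{thm}

\begin{proposition}\label{pr:minimax}
Let $K=1$ and $C_0\ge16$, with $T$ and $L$ as in Theorem \ref{th:upper}. For every $N$ and every estimator $\hat\beta$, some model satisfying (C3)--(C5) has $\E\,\cE(\hat\beta)\ge c/T$.
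\end{proposition}

\begin{remark}
Under (C1)--(C5), with enough controls, the best exponent of a convex network of depth $L$ is exactly $1-2^{-L}$. Averaging $m$ disjoint inputs of risk $r$ can reduce the risk to $r/m$, while estimating their weights costs $m/T$. The balance is $\sqrt{r/T}$, so each layer takes the square root of $Tr$. Theorem \ref{th:lower} shows that larger lists, overlapping inputs and other losses cannot improve on this by more than a logarithmic factor.
\end{remark}

\subsection{Averaging rank regressions on disjoint groups}

Let $\mathcal A_1,\dots,\mathcal A_S$ be non-random disjoint groups of controls. Let $\hat\beta_s$ be the unconstrained Wilcoxon regression on group $s$, fitted on $t\le T/2$. Let $\hat w$ minimize \eqref{eq:rank} over the simplex on the remaining periods, and put
\[
\hat\beta^{\rm V}=\sum_s\hat w_s\hat\beta_s,\qquad \hat\beta^{\rm EW}=\frac1S\sum_s\hat\beta_s .
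\]
No convex hull condition is needed here. Instead we assume:
\begin{enumerate}
\item[(C6)] The variables $f_t\sim N(0,I_K)$, $u_t\sim N(0,\Sigma)$ and $\epsilon_t$ are all independent. The eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$. The $\epsilon_t$ have a fixed positive $C^2$ density $g$ with $(\log g)''\ge-\kappa$. The loadings are non-random with norms at most $C_0$, $\|b_0\|\ge1/C_0$, and $N\le C_0T$.
\end{enumerate}

\begin{thm}\label{th:two}
Assume (C6) with $K,\kappa,C_0$ fixed.
\begin{enumerate}
\item[(a)] For any groups with $\max_s|\mathcal A_s|=o(T)$, with probability tending to one,
\[
\min_s\cE(\hat\beta_s)\ge c(T\log T)^{-1/2},\qquad \cE(\hat\beta^{\rm V})\ge c(T\log T)^{-3/4}.
\]
\item[(b)] Suppose $S\le\sqrt T$, every group has size $m=\lfloor\sqrt T\rfloor$, and $\sum_{j\in\mathcal A_s}b_jb_j^\top\succeq(m/C_0)I_K$ for every $s$. Then
\[
\cE(\hat\beta^{\rm V})=O_p\Big(\frac1{S\sqrt T}+\frac ST\Big),\qquad
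\cE(\hat\beta^{\rm EW})=O_p\Big(\frac1{S\sqrt T}\Big).
\]
\end{enumerate}
\end{thm}

\begin{remark}
Taking $S\asymp T^{1/4}$ gives $T^{-3/4}$ for validated weights, and $S\asymp T^{1/2}$ gives $T^{-1}$ for equal weights. In this model the forecast combination puzzle is thus a gap in rates, and no regrouping allowed in (a) closes it. That equal-weight subset averages act as shrinkage is known (Elliott et al., 2013; LeJeune et al., 2020).
\end{remark}

\section{Implementation details and scope}

Each node of the rank tree is a linear program of the kind solved by Lv and Li (2026), and the nodes of a layer can be solved in parallel. Neither the factors nor their number is estimated. The constant $a_0$ has not been optimized.

The lower bounds concern procedures of the form \eqref{eq:node}. They do not apply to fixed weights, ridge or entropy penalties, or minimum-norm interpolation. They also require the inputs of a node to be frozen before its window starts. Lv and Li screen the controls on the full sample, update the fits in every validation period and refit at the end. Those steps are not covered here.

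A logarithmic gap remains between our upper and lower bounds. Finally, the post-treatment error of the treated unit is common to all methods. When its scale is fixed, the hierarchy describes the second-order term of the ATE error.

\section*{Supplementary Material}

\subsection*{S1. A dilation inequality}

Let $\mathcal C\subset\R^n$ be a polyhedron. Let $\hat v=\hat v(y)$ minimize $\cL(y-v)$ over $v\in\mathcal C$, with ties broken by the smallest $\|y-v\|$. This point is unique. It is measurable in $y$, being the limit as $\eta\downarrow0$ of the minimizers of $\cL(y-v)+\eta\|y-v\|^2$. Let $k=k(y)$ be the dimension of the face of $\mathcal C$ whose relative interior contains $\hat v$.

At a node, $\mathcal C=\{\sum_sw_sX_\ell\beta_s:w\in\mathcal W\}$. By Carath\'eodory's theorem, applied to this face, and our tie-breaking rule,
\begin{equation}\label{eq:cara}
\#\{s:\hat w_s\ne0\}\le k+1 .
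\end{equation}

\begin{lemma}\label{le:dil}
If $y$ has a positive density $p$, then for all $v_0\in\R^n$ and $\delta>0$,
\[
\E\Big[(1+\delta)^{k}\,\frac{p\{y+\delta(\hat v-v_0)\}}{p(y)}\Big]\le1 .
\]
\end{lemma}

For Euclidean projections, the change of variables below is the one behind Steiner formulas (see McCoy and Tropp, 2014). Its infinitesimal Gaussian form identifies $\E k$ with the degrees of freedom (Meyer and Woodroofe, 2000; see Pouliot and Xie, 2022, for synthetic controls). We need it in exponential form and for every convex loss.

\begin{proof}
Order residuals first by $\cL$ and then by their norm. If $r'\ne r$ is at least as good as $r$, then every point strictly between them is strictly better than $r$. So a locally best point of a convex set is its unique best point. Near a point $v$, the polyhedron coincides with $v+\mathcal T$, where $\mathcal T$ is its tangent cone at $v$. Therefore
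\begin{equation}\label{eq:local}
v=\hat v(y)\iff r=y-v\text{ is the best point of }r-\mathcal T .
\end{equation}

Put $\Phi(y)=y+\delta(\hat v-v_0)$ and $v'=(1+\delta)\hat v-\delta v_0$. The polyhedron $\mathcal C'=(1+\delta)\mathcal C-\delta v_0$ has the same tangent cone at $v'$ as $\mathcal C$ has at $\hat v$. Also $\Phi(y)-v'=y-\hat v$. By \eqref{eq:local}, $v'$ is the fit of $\Phi(y)$ on $\mathcal C'$. Thus $\Phi(y)$ determines $v'$, hence $\hat v$, hence $y$. So $\Phi$ is injective.

Fix a face $\mathcal G$ with direction space $W$, and a point $v_1\in\mathcal G$. Let $\mathcal Y_{\mathcal G}$ be the set of $y$ whose fit lies in the relative interior of $\mathcal G$. The tangent cone $\mathcal T$ is constant on this relative interior, and $\mathcal T+W=\mathcal T$. Write $y=y_W+y_\perp$. On $\mathcal Y_{\mathcal G}$, the set $r-\mathcal T=y-v_1-\mathcal T$ depends only on $y_\perp$. By \eqref{eq:local}, so does $r$. Hence on $\mathcal Y_{\mathcal G}$,
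\[
\Phi(y)_\perp=y_\perp+\delta(v_1-v_0)_\perp,\qquad
\Phi(y)_W=(1+\delta)y_W-\delta\{r(y_\perp)+v_0\}_W .
\]
Fubini's theorem gives
\[
\int_{\mathcal Y_{\mathcal G}}(1+\delta)^{\dim W}p\{\Phi(y)\}\,dy=\int_{\Phi(\mathcal Y_{\mathcal G})}p(z)\,dz .
\]
The sets $\Phi(\mathcal Y_{\mathcal G})$ are disjoint, so the sum over faces is at most one.
\end{proof}

Now suppose $\nabla^2\log p\succeq-\kappa I$, and put $\zeta=-\nabla\log p(y)$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
p(y+h)/p(y)\ge\exp(-\zeta^\top h-\kappa\|h\|^2/2).
\end{equation}
For fixed $h$ the left side has mean one, so $\E e^{-\zeta^\top h}\le e^{\kappa\|h\|^2/2}$ for all $h$. Chernoff's bound yields
\begin{equation}\label{eq:score}
\Pr\{\zeta^\top h>\sqrt{2\kappa x}\,\|h\|\}\le e^{-x}.
\end{equation}
By Lemma \ref{le:dil}, Markov's inequality and \eqref{eq:taylor}, for fixed $v_0$ and $\delta$ we have, with probability at least $1-e^{-x}$,
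\begin{equation}\label{eq:key}
k\log(1+\delta)\le x+\delta\,\zeta^\top(\hat v-v_0)+\tfrac12\delta^2\kappa\|\hat v-v_0\|^2 .
\end{equation}

At a node in layer $\ell$, we condition on the treated outcomes outside $\cI_\ell$. This fixes the inputs, the weight set and the loss. The conditional density of $y_\ell$ still satisfies (C1), because its log-Hessian is a principal submatrix of $\nabla^2\log p$. So \eqref{eq:score} and \eqref{eq:key} hold at every node.

\subsection*{S2. Proofs of the lower bounds}

\begin{proof}[Proof of Proposition \ref{pr:sparse}]
We may assume $D>0$. Let $v_0$ be the center of the ball, so $\|\hat v-v_0\|\le D$. Applying \eqref{eq:score} to each column minus $v_0$ gives $\zeta^\top(\hat v-v_0)\le D\sqrt{2\kappa x}$ with probability at least $1-Ne^{-x}$. Use \eqref{eq:key} with $\delta=\min\{1,\sqrt{2x/(\kappa D^2)}\}$. Since $\log(1+\delta)\ge\delta\log2$,
\[
k\log2\le x/\delta+\delta\kappa D^2/2+D\sqrt{2\kappa x}\le x+2D\sqrt{2\kappa x}.
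\]
Now apply \eqref{eq:cara}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Note that $x\ge\max(1,K)$ and that $\nu_\ell$ decreases in $\ell$, with $\nu_0=1$.

\emph{Step 1: a good event.} For layer $\ell$, take an orthonormal basis of the column space of $F_\ell$. Take also a $\kappa^{-1/2}$-net of the ball of radius $R\kappa^{-1/2}$ in that space, with at most $(3R)^K$ points. At every node of the layer we require:
\begin{itemize}
\item inequality \eqref{eq:key} with $\delta=1$, for every $v_0$ in the net;
\item $|\zeta^\top h|\le\sqrt{2\kappa x}\|h\|$, for every basis vector $h$ and every $h=U_\ell\beta_s$ with $\beta_s$ an input.
\end{itemize}
The total failure probability is at most $M\{(3R)^K+2K+2M\}e^{-x}\le\alpha$. We work on the complementary event. We also assume $\|B^\top\hat\beta\|\le\Lambda$ at all nodes, which is automatic in (a).

\emph{Step 2: few weights are non-zero.} Fix a node, and put
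\[
\tau=\|\hat\beta\|,\qquad A=\sum_s|\hat w_s|\,\|\beta_s\| .
\]
Let $v_0$ be a net point nearest to $F_\ell B^\top\hat\beta$. Then $\hat v-v_0=e+U_\ell\hat\beta$, where $e$ is in the column space of $F_\ell$ and $\kappa\|e\|^2\le1$. In both (a) and (b),
\begin{align*}
\zeta^\top e&\le\sqrt{2Kx}\le\sqrt2\,x,\\
\zeta^\top U_\ell\hat\beta&\le\sqrt{2x}\sum_s|\hat w_s|\sqrt\kappa\,\|U\beta_s\|\le\sqrt{2x}\,(\sqrt\Gamma A+\sqrt x),\\
\tfrac12\kappa\|\hat v-v_0\|^2&\le1+\Gamma\tau^2+x .
\end{align*}
Substituting in \eqref{eq:key} gives $k\log2\le(2+2\sqrt2)x+1+\sqrt{2\Gamma x}\,A+\Gamma\tau^2$. Therefore
\begin{equation}\label{eq:k}
k+1\le10x+3A\sqrt{\Gamma x}+2\Gamma\tau^2 .
\end{equation}

\emph{Step 3: few weights leave much noise.} By the absence of cancellation, the Cauchy--Schwarz inequality and \eqref{eq:cara},
\[
\tau^2\ge\sum_s\hat w_s^2\|\beta_s\|^2\ge A^2/(k+1).
\]
Together with \eqref{eq:k}, this gives $A^2\le10x\tau^2+3A\sqrt{\Gamma x}\,\tau^2+2\Gamma\tau^4$. One of the three terms is at least $A^2/3$. Since $x\ge1$,
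\begin{equation}\label{eq:step}
\tau^2\ge\min\Big\{\frac{A^2}{30x},\ \frac{A}{9\sqrt{\Gamma x}}\Big\}.
\end{equation}

\emph{Step 4: induction.} Define the seminorm $\mu(\beta)=|\sum_j\beta_j|$ in (a), the sum being over coordinates, and $\mu(\beta)=\|B^\top\beta\|/\Lambda$ in (b). It is at most one at all controls and nodes. We claim that $\|\beta\|\ge\nu_\ell\,\mu(\beta)$ throughout layer $\ell$. This is clear for $\ell=0$.

If the claim holds below layer $\ell$, then $A\ge\nu_{\ell-1}\mu(\hat\beta)$ by the triangle inequality. Moreover,
\[
\frac{\nu_{\ell-1}}{9\sqrt{\Gamma x}}=\nu_\ell^2,\qquad
\frac{\nu_{\ell-1}^2}{\nu_\ell^2}=(81\Gamma x)^{2^{-\ell}}\ge30x .
\]
So \eqref{eq:step} gives $\tau^2\ge\nu_\ell^2\min\{\mu(\hat\beta)^2,\mu(\hat\beta)\}=\nu_\ell^2\mu(\hat\beta)^2$, proving the claim.

In (a), $\mu(\hat\beta)=1$. In (b),
\[
\cE(\hat\beta)\ge\min_{b\in\R^K}\Big\{\|b-b_0\|^2+\frac{\nu_\ell^2}{\Lambda^2}\|b\|^2\Big\}=\frac{\nu_\ell^2\|b_0\|^2}{\nu_\ell^2+\Lambda^2},
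\]
and $\nu_\ell\le1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:lower}]
Let $s=\lceil T/\log T\rceil$. For a set of at most $s$ columns, the operator norm of the submatrix of $U$ is at most twice its largest bilinear form over $1/4$-nets of the two unit spheres. Over all such column sets, at most $N^s9^{T+s}\le e^{CT}$ forms are needed. By (C2) and a union bound, all these submatrices have norm at most $C\sqrt T$, with probability at least $1-e^{-T}$.

For $\beta$ in the simplex, sort the coordinates in decreasing order and cut them into blocks of length $s$. The Euclidean norm of each block after the first is at most $s^{-1/2}$ times the sum of the preceding block. Hence $\|U\beta\|\le C\sqrt T(\|\beta\|+s^{-1/2})$. The condition on $U$ in Theorem \ref{th:lower}(a), and the first condition on $x$, therefore hold with $\Gamma=CT$, $x=C\log T$ and $\alpha=1/T$.

For fixed $L$, the condition $(81\Gamma x)^{2^{-L}}\ge30x$ holds for large $T$. This proves (a). In (b), either this condition fails, or the theorem forces $\nu_L^2\le(\log T)^\omega/T$ for large $T$. In both cases $T^{2^{-L}}\le C(\log T)^{\omega+1}$. Taking logarithms twice gives the claim.
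\end{proof}

\subsection*{S3. An oracle inequality for the rank loss}

The next lemma uses standard localization arguments. Write $\xi_{tt'}=\xi_t-\xi_{t'}$, and let $\bar\E$ denote expectation followed by averaging over pairs $t\ne t'$.

\begin{lemma}\label{le:rank}
Let $n\ge2$, and let $\epsilon_1,\dots,\epsilon_n$ be as in (C3). Let $\xi_1,\dots,\xi_n$ be independent random vectors, independent of the errors. Suppose that, on a subspace of dimension $q$, the formula $|\theta|^2=\bar\E(\theta^\top\xi_{tt'})^2$ defines a norm and $\bar\E(\theta^\top\xi_{tt'})^4\le C_1|\theta|^4$. Let $\hat\theta$ minimize the rank loss of the residuals $\epsilon_t-\theta^\top\xi_t$ over a convex subset $\Theta$ of this subspace. Then for every $\theta_0\in\Theta$ and $r>0$,
\begin{gather}
\Pr(|\hat\theta|>r)\le C\Big(\frac q{nr^2}\Big)^2\qquad\text{if } C|\theta_0|\le r\le1,\label{eq:tail}\\
\E\min(|\hat\theta|^2,1)\le C(|\theta_0|^2+q/n).\label{eq:mean}
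\end{gather}
The constants depend only on $C_0$ and $C_1$.
\end{lemma}

\begin{proof}
The function $\phi(z)=\E(|\epsilon_{12}-z|-|\epsilon_{12}|)$ is even, and $\phi'(z)=\Pr(|\epsilon_{12}|\le z)\le2C_0z$ for $z>0$. Split $[-C_0,C_0]$ into $\lceil2C_0/z\rceil$ intervals of length at most $z$. By the Cauchy--Schwarz inequality, $\epsilon_1$ and $\epsilon_2$ fall in the same interval with probability at least $C_0^{-2}/\lceil2C_0/z\rceil$. So $\phi'(z)\ge c\min(z,1)$, and $c\min(z^2,1)\le\phi(z)\le C_0z^2$.

Let $\Psi(\theta)$ be the rank loss at $\theta$ minus its value at $0$. Then $\E\Psi(\theta)=\bar\E\phi(\theta^\top\xi_{tt'})$. By the Paley--Zygmund inequality, $(\theta^\top\xi_{tt'})^2\ge|\theta|^2/2$ with probability at least $1/(4C_1)$ under $\bar\E$. Hence
\begin{equation}\label{eq:curv}
c\min(|\theta|^2,1)\le\E\Psi(\theta)\le C_0|\theta|^2 .
\end{equation}

Choose coordinates on the subspace in which $|\cdot|$ is Euclidean, and regard $\xi_t$ as a vector in $\R^q$. Then $\bar\E\|\xi_{tt'}\|^4\le C_1q^2$. Put $Z=\sup_{|\theta|\le r}|\Psi(\theta)-\E\Psi(\theta)|$ and $h=\lfloor n/2\rfloor$. As in Hoeffding (1963), $\Psi$ is the average over permutations $\pi$ of a mean of $h$ independent terms, indexed by the pairs $\pi_i=(\pi(2i-1),\pi(2i))$. Each term is a $1$-Lipschitz function of $\theta^\top\xi_{\pi_i}$ that vanishes at zero.

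Apply Jensen's inequality over $\pi$, then symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Each of the last two steps costs a factor of two in $L^4$ norm. With independent random signs $\sigma_i$,
\[
\E Z^4\le\Big(\frac{4r}h\Big)^4\frac1{n!}\sum_\pi\E\Big\|\sum_{i\le h}\sigma_i\xi_{\pi_i}\Big\|^4\le\frac{768\,C_1r^4q^2}{h^2}.
\]
The last step uses $\E_\sigma\|\sum_i\sigma_iz_i\|^4\le3(\sum_i\|z_i\|^2)^2\le3h\sum_i\|z_i\|^4$.

Suppose $|\hat\theta|>r\ge C|\theta_0|$ with $C$ large. The segment from $\theta_0$ to $\hat\theta$ contains a point $\theta$ with $|\theta|=r$, and $\Psi(\theta)\le\Psi(\theta_0)$ by convexity. By \eqref{eq:curv}, $2Z\ge cr^2-C_0|\theta_0|^2\ge cr^2/2$. Markov's inequality gives \eqref{eq:tail}.

Finally, let $s_0=C^2|\theta_0|^2+q/n$. Integrating \eqref{eq:tail} over $r^2\in[s_0,1]$ bounds the left side of \eqref{eq:mean} by $s_0+C(q/n)^2/s_0$.
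\end{proof}

At a node, the residual is $\epsilon_t-\theta^\top\xi_t$ with $\xi_t=(f_t,u_t)$ and $\theta=(B^\top\beta-b_0,\beta)$. Condition on $B$ and the earlier windows. The feasible $\theta$ then form a fixed convex set in a subspace of dimension at most $K+S$. Under (C3)--(C4), or under (C6), we have $|\theta|^2\asymp\cE(\beta)$ and the fourth-moment condition holds. The error conditions also hold under (C6), after enlarging $C_0$, because integrating \eqref{eq:taylor} over $h$ gives $g\le\sqrt{\kappa/2\pi}$. So for every feasible $\beta^\circ$ determined by $B$ and the earlier windows,
\begin{equation}\label{eq:oracle}
\E[\min\{\cE(\hat\beta),1\}\mid B,\text{ earlier windows}]\le C\{\cE(\beta^\circ)+S/|\cI_\ell|\}.
\end{equation}

\subsection*{S4. Proofs of Theorem \ref{th:upper} and Proposition \ref{pr:minimax}}

\begin{proof}[Proof of Theorem \ref{th:upper}]
On the simplex $\cE\le4C_0^2+1$, so the truncation in \eqref{eq:oracle} can be removed by changing $C$. The fresh controls serve to cancel the loading error shared by the children.

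\emph{Step 1: teams.} Put $\rho=1/(2C_0)$. Call a team of $q_0$ controls \emph{good} if the convex hull of their vectors $b_j-b_0$ contains the ball of radius $\rho$ about $0$ in $\mathcal V$. Take a $1/(4C_0^2)$-net of the unit sphere of $\mathcal V$. Suppose that for each $\gamma$ in the net some member has $\gamma^\top(b_j-b_0)\ge1/C_0$. Since $\|b_j-b_0\|\le2C_0$, the support function of the hull is then at least $\rho$ on the whole sphere, and the team is good.

By (C5), a team fails to be good with probability at most $(1+8C_0^2)^K(1-1/C_0)^{q_0}$. Choose $q_0$ to make this at most $1/2$. Split the $m=m_\ell$ fresh controls of a node into $\lfloor m/q_0\rfloor$ teams, and let $J$ count the good ones. Then $J$ is binomial and independent of the children, and
\begin{equation}\label{eq:J}
\E\frac1{J+1}\le\frac2{\lfloor m/q_0\rfloor+1}\le\frac{2q_0}m .
\end{equation}

\emph{Step 2: a feasible comparison.} Let $\bar\beta$ be the equal-weight average of the $m$ children, and let $\bar e$ be the average of their risks. Their supports are disjoint, so $\|\bar\beta\|^2\le\bar e/m$. The vector $d=B^\top\bar\beta-b_0$ lies in $\mathcal V$, and $\|d\|^2\le\bar e$ by convexity. If $J=0$ or $d=0$, take $\beta^\circ=\bar\beta$.

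Otherwise, each good team has simplex weights with loading $b_0-\rho d/\|d\|$. Their average $\beta'$ has the same loading, and $\|\beta'\|^2\le1/J$. Take
\[
\beta^\circ=(1-\lambda)\bar\beta+\lambda\beta',\qquad\lambda=\frac{\|d\|}{\rho+\|d\|}.
\]
Then $B^\top\beta^\circ=b_0$ and $\|\beta^\circ\|^2\le\bar e/m+\bar e/(\rho^2J)$. In all cases $\cE(\beta^\circ)\le C\bar e/(J+1)$.

\emph{Step 3: the recursion.} Let $r_\ell$ be the largest expected risk in layer $\ell$. By \eqref{eq:oracle} and \eqref{eq:J}, there is $C_*\ge1$, depending only on $K$ and $C_0$, such that
\[
r_\ell\le C_*\Big(\frac{r_{\ell-1}}{m_\ell}+\frac{m_\ell}{|\cI_\ell|}\Big).
\]
The restrictions on $T$ and $L$ give $2^{-L}T\ge2$, so $|\cI_\ell|\ge\max(2,2^{\ell-L-2}T)$. Also $aT^{2^{-\ell}}\le m_\ell\le2aT^{2^{-\ell}}$. Put $z_\ell=r_\ell T^{1-2^{-\ell}}$ and $a_0=4C_*$. For $a\ge a_0$,
\[
z_\ell\le z_{\ell-1}/4+8aC_*2^{L-\ell}.
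\]
Iterating gives $z_L\le z_0+8aC_*\sum_{\ell\le L}2^{-(L-\ell)}\le4C_0^2+1+16aC_*$. Finally, $T^{2^{-L}}\le2$ when $2^L\ge\log_2T$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:minimax}]
Take $f_t=(-1)^t$, independent standard normal errors, $b_j$ uniform on $\{-1,1\}$, and $b_0\in\{0,1/(2\sqrt T)\}$. Both models satisfy (C3)--(C5). Even when $B$ is revealed, their Kullback--Leibler divergence is $1/8$, so their total variation distance is at most $1/4$. Since $\cE(\hat\beta)\ge(B^\top\hat\beta-b_0)^2$, Le Cam's two-point bound gives a risk of at least $\frac1{16T}\cdot\frac38$ in one of them.
\end{proof}

\subsection*{S5. Proof of Theorem \ref{th:two}}

\begin{proof}
Fix a group of size $m_s$, with loading matrix $B_s$ and error covariance $\Sigma_s$. We identify vectors supported on the group with their restrictions. Put
\[
\Omega=B_sB_s^\top+\Sigma_s,\qquad H=B_s^\top\Sigma_s^{-1}B_s,\qquad\beta^*=\Omega^{-1}B_sb_0 .
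\]
The Woodbury identity gives
\begin{equation}\label{eq:wood}
B_s^\top\Omega^{-1}B_s=H(I+H)^{-1},\qquad B_s^\top\beta^*-b_0=-(I+H)^{-1}b_0 .
\end{equation}
The variable $b_0^\top f_t-\beta^{*\top}X_t$ is normal with variance $b_0^\top(I+H)^{-1}b_0\le C_0^2$, and it is independent of the group's outcomes. So $\eta_t=Y_t-\beta^{*\top}X_t$ is independent of those outcomes. It satisfies the error conditions of (C3) with a constant that does not depend on the group.

The vector $\vartheta_s=\Omega^{1/2}(\hat\beta_s-\beta^*)$ is the rank regression coefficient of $\eta$ on an independent standard normal design. Rotating the design leaves the fitted vector unchanged, so $\vartheta_s$ is spherically symmetric. Lemma \ref{le:rank} with $\theta_0=0$ gives
\begin{equation}\label{eq:vt}
\Pr(\|\vartheta_s\|>1)\le C(m_s/T)^2,\qquad\E\min(\|\vartheta_s\|^2,1)\le Cm_s/T .
\end{equation}
Since $\sum_sm_s^2\le N\max_sm_s=o(T^2)$, the event $\mathcal H=\{\max_s\|\vartheta_s\|\le1\}$ has probability tending to one.

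(a) By \eqref{eq:wood}, $\|B_s^\top\beta^*\|\le C_0$ and $\|B_s^\top\Omega^{-1/2}\|_{\op}\le1$. On $\mathcal H$, all group fits and their convex combinations thus have loadings of norm at most $\Lambda=C_0+1$. The Gaussian matrices satisfy $\|U\|_{\op}^2\le CT$ and $\|F\|_{\op}\le T$ with probability tending to one. The network is cancellation-free, and (C1) holds. Apply Theorem \ref{th:lower}(b) with $L=2$, $\Gamma=CT$, $x=C\log T$ and $\alpha=1/T$.

(b) Now $H\succeq cmI$. By \eqref{eq:wood}, $\|B_s^\top\beta^*-b_0\|^2\le C/m^2$. Also $\|\beta^*\|^2\le C_0b_0^\top(I+H)^{-1}b_0\le C/m$. Spherical symmetry and $\mathrm{tr}(B_s^\top\Omega^{-1}B_s)\le K$ give
\[
\E\big[\|B_s^\top(\hat\beta_s-\beta^*)\|^2\ \big|\ \|\vartheta_s\|\big]\le K\|\vartheta_s\|^2/m .
\]
Together with \eqref{eq:vt}, $\Omega\succeq I/C_0$ and $m\asymp\sqrt T$, this yields
\[
\E\big[\|B^\top\hat\beta_s-b_0\|^2;\,\|\vartheta_s\|\le1\big]\le\frac CT,\qquad
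\E\big[\|\hat\beta_s\|^2;\,\|\vartheta_s\|\le1\big]\le\frac C{\sqrt T}.
\]
By convexity and the disjointness of the groups,
\[
\E[\cE(\hat\beta^{\rm EW});\mathcal H]\le\frac CT+\frac C{S\sqrt T}\le\frac{2C}{S\sqrt T}.
\]
This proves the bound for equal weights. The bound for $\hat\beta^{\rm V}$ follows from \eqref{eq:oracle} with $\beta^\circ=\hat\beta^{\rm EW}$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abadie, A. and Gardeazabal, J. (2003). The economic costs of conflict: a case study of the Basque Country. \emph{Amer. Econ. Rev.} 93, 113--132.
\item Abadie, A. and L'Hour, J. (2021). A penalized synthetic control estimator for disaggregated data. \emph{J. Amer. Statist. Assoc.} 116, 1817--1834.
\item Ando, T. and Li, K.-C. (2014). A model-averaging approach for high-dimensional regression. \emph{J. Amer. Statist. Assoc.} 109, 254--265.
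\item Bosch, N. et al. (2025). Multi-layer stack ensembles for time series forecasting. arXiv:2511.15350.
\item Claeskens, G., Magnus, J., Vasnev, A. and Wang, W. (2016). The forecast combination puzzle: a simple theoretical explanation. \emph{Int. J. Forecast.} 32, 754--762.
\item Cui, B. and Yang, Y. (2026). Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.
\item Elliott, G., Gargano, A. and Timmermann, A. (2013). Complete subset regressions. \emph{J. Econometrics} 177, 357--373.
\item Ferman, B. (2021). On the properties of the synthetic control estimator with many periods and many controls. \emph{J. Amer. Statist. Assoc.} 116, 1764--1772.
\item Hirshberg, D. (2021). Least squares with error in variables. arXiv:2104.08931.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
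\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item LeJeune, D., Javadi, H. and Baraniuk, R. (2020). The implicit regularization of ordinary least squares ensembles. \emph{AISTATS}.
\item Liao, C., Shi, Z. and Zheng, Y. (2025). A relaxation approach to synthetic control. arXiv:2508.01793.
\item Lv, J. and Li, J. (2026). Rank-based model average estimator for average treatment effects. arXiv:2610.15553.
\item McCoy, M. and Tropp, J. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. \emph{Discrete Comput. Geom.} 51, 926--963.
\item Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist.} 28, 1083--1104.
\item Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.
\item Pouliot, G. and Xie, Z. (2022). Degrees of freedom and information criteria for the synthetic control method. Preprint.
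\item Smith, J. and Wallis, K. (2009). A simple explanation of the forecast combination puzzle. \emph{Oxford Bull. Econ. Statist.} 71, 331--355.
\item Tsybakov, A. (2003). Optimal rates of aggregation. \emph{COLT}, 303--313.
\end{list}}

\end{document}
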